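\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Does Steepest Descent Pick a Direction?\\ Convergence and Cycling in Homogeneous Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a homogeneous network is trained by steepest flow, every limit point of its normalized parameters is known to be a KKT direction of a margin maximization problem. We ask whether there is only one limit point. For networks definable in an o-minimal structure, such as ReLU networks, we prove that: (a) the direction converges for every $\ell_p$ and Schatten-$p$ norm with $1<p<\infty$, and this range is sharp; (b) for polyhedral norms, such as $\ell_1$ and $\ell_\infty$, the flow eventually follows a path of exact KKT points of a norm-constrained loss, the margin converges at rate $O(1/\norm{\theta})$, and the direction converges unless exact ties recur forever; (c) for the spectral norm, the direction can cycle from an open set of initializations, although the flow is unique and the model is a cubic polynomial.
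\end{abstract}

\section{Introduction}

A network with many parameters can fit its training set in many ways, and the optimizer decides which one we get. If the network is homogeneous, its predicted labels depend only on the direction $\theta/\norm{\theta}$ of its parameters. Describing the implicit bias of an optimizer then means saying where this direction goes. For gradient flow the answer has two parts. Every limit point is the direction of a Karush--Kuhn--Tucker (KKT) point of the $\ell_2$ max-margin problem \cite{LyLi}, and for definable networks there is exactly one limit point \cite{JiTe}.

Sign descent, coordinate descent and spectral descent measure their steps in other norms. Tsilivis, Gronich, Kempe and Vardi \cite{TGKV} extended the first part of the answer to steepest flow in any norm. KKT points need not be isolated, however, so their theorem allows the direction to drift among them forever, changing the predictions as it goes. The second part has been missing, and the recent analysis of Muon and Adam in \cite{GV1} takes convergence of the direction as a hypothesis.

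We show that the second part depends on the shape of the unit ball.

\textbf{Our contributions.} We work in the setting of \cite{TGKV}, which allows non-smooth networks, and add the definability assumption of \cite{JiTe}.

Our first result holds for every definable norm: the increments of the soft margin have summable square roots (Theorem~\ref{thm:sqrt}). From it we deduce that the direction converges to a single KKT direction for a class of \emph{curved} norms (Theorem~\ref{thm:curved}). The class contains all $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$, and it is closed under combining layers by such $\ell_p$ norms.

Polyhedral norms need a different argument. We prove that after a finite time the flow moves within one face of the unit ball, and each iterate is an \emph{exact} KKT point of the loss on a norm ball. This gives a sharp rate for the margin. It also gives convergence of the direction, unless the flow keeps branching into continuations of identical loss (Theorem~\ref{thm:poly}).

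Finally, neither conclusion about the direction extends to the spectral norm. We construct a cubic model of one $2\times2$ matrix whose flow is unique and whose direction approaches a periodic motion through KKT directions (Theorem~\ref{thm:spectral}).

\subsection{Related Work}

For linear models, Gunasekar et al.\ \cite{Gun} proved that steepest descent maximizes the margin, which settles the direction when the maximizer is unique. For homogeneous networks, the closest work is \cite{TGKV}, which builds on Lyu and Li \cite{LyLi}. Gronich and Vardi treat momentum steepest descent and Adam on smooth models, assuming that the direction converges \cite{GV1}, and study the role of Adam's learning rate schedule \cite{GV2}. Schechtman and Schreuder \cite{SS} characterize the limit points of Euclidean stochastic subgradient descent.

Ji and Telgarsky \cite{JiTe} proved directional convergence of gradient flow, and Cai et al.\ \cite{Cai} extended it to nearly homogeneous networks. Do, Jentzen and Kuckuck recently proved directional convergence \cite{DJK1} and non-oscillation \cite{DJK2} for the gradient flow of any definable $C^1$ function, with extensions to certain Riemannian metrics. In all of these works the geometry comes from an inner product. We know of no earlier general convergence theorem for the direction of steepest flow on non-linear networks in other norms.

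Our proofs borrow several ideas. Following a definable curve of nearly minimal slope is the method behind Kurdyka's inequality \cite{Kur}. Splitting the derivative of the margin into radial and spherical parts, and bounding the radial part by an entropy, follows \cite{JiTe}. The quantity that replaces the slope for us is essentially a Frank--Wolfe gap. See \cite{AK} for Kurdyka--\L{}ojasiewicz arguments for the Frank--Wolfe method, and \cite{BCP} for convex examples in which its iterates do not converge. Writing a polyhedral flow in monotone coordinates, and comparing it with a regularization path, comes from the study of boosting in linear models \cite{RZH,HTTW}. A rate analogous to ours is known for best-response dynamics in generic potential games \cite{SMK}.

\section{Background}

\paragraph{Learning Setup.} We are given examples $(x_i,y_i)$, $i\in[m]$, with $y_i\in\{\pm1\}$, and a model $f(x;\theta)$ with $\theta\in\R^d$. We write $q_i(\theta)=y_if(x_i;\theta)$ and use the loss $\cL(\theta)=\sum_i e^{-q_i(\theta)}$. Fix a norm $\norm{\cdot}$ on $\R^d$, with dual norm $\norm{\cdot}_\star$. The symbol $\partial$ denotes the Clarke subdifferential. For a unit vector $u$, we have $\partial\norm{u}=\{n:\norm{n}_\star=\ip{n}{u}=1\}$.

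\paragraph{Algorithms.} A \emph{steepest flow} is a locally absolutely continuous curve $\theta:[0,\infty)\to\R^d$ such that, at almost every time,
\begin{equation}\label{eq:flow}
\theta'\in\argmin_{\norm{v}\le\norm{g}_\star}\ip{v}{g}\qquad\text{for some }g\in\partial\cL(\theta).
\end{equation}
Up to speed, the $\ell_1$, $\ell_\infty$ and spectral norms give the continuous-time versions of coordinate descent, sign descent, and Muon without momentum.

\paragraph{Assumptions \& Technical Points.} Fix an o-minimal structure on the real field that contains the exponential function. ``Definable'' always refers to this structure. We assume:
\begin{enumerate}[label=(A\arabic*)]
\item Each $q_i$ is locally Lipschitz on $\R^d$. The $q_i$ and the norm are definable.
\item There is $L>0$ with $q_i(c\theta)=c^Lq_i(\theta)$ for all $c>0$.
\item At some time $t_0$ the loss is less than $1$.
\end{enumerate}
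Definability is the only addition to the hypotheses of \cite{TGKV}, and it implies the chain rule that they assume. The structure generated by the exponential function is o-minimal \cite{Wil}. It contains all networks with piecewise polynomial activations, and all $\ell_p$, Schatten-$p$ and polyhedral norms. Note that $L\ge1$, because $q_i$ is nonzero and Lipschitz near the origin.

Write $u=\theta/\norm{\theta}$ for the direction and $\gamma(\theta)=\min_iq_i(u)$ for the margin. A \emph{KKT direction} is a unit vector that has a positive multiple which is a KKT point of
\begin{equation}\tag{MM}
\min_\theta\ \tfrac12\norm{\theta}^2\quad\text{subject to}\quad q_i(\theta)\ge1\text{ for all }i\in[m].
\end{equation}
The following is the result that we strengthen.

\begin{theorem}[{\cite[Theorem 3.4, Proposition A.3, Lemma A.6]{TGKV}}]\label{thm:source}
Under (A1)--(A3), the loss is non-increasing along a steepest flow, $\norm{\theta}\to\infty$, and every limit point of $u$ is a KKT direction.
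\end{theorem}

Our questions concern only the path. From now on we discard the times before $t_0$ and \emph{let $t\in[0,\infty)$ be arc length} in the norm $\norm{\cdot}$. With $F=-\cL$, Equation~\eqref{eq:flow} becomes
\begin{equation}\label{eq:unit}
\norm{\theta'(t)}=1\quad\text{and}\quad\ip{g}{\theta'(t)}=\norm{g}_\star>0\ \text{ for some }g\in\partial F(\theta(t)),
\end{equation}
for almost every $t$.

\section{Theory}

We begin with an estimate that holds in every geometry, and then treat curved, polyhedral and spectral norms in turn.

\subsection{Margin Increments Have Summable Square Roots}

On the set $\{\cL<1\}$ define
\[
R=(-\log\cL)^{1/L},\qquad \Gamma(\theta)=\frac{R(\theta)}{\norm{\theta}},\qquad
G(\theta)=\frac{\min\{\norm{g}_\star:g\in\partial R(\theta)\}}{\Gamma(\theta)}-1 .
\]
The function $\Gamma^L$ is the soft margin of \cite{LyLi,TGKV}. Since $e^{-\min_iq_i}\le\cL\le me^{-\min_iq_i}$, we have
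\begin{equation}\label{eq:softhard}
0\le\gamma-\Gamma^L\le\frac{\log m}{\norm{\theta}^L}.
\end{equation}
In particular, $\Gamma$ is bounded. We call $G$ the \emph{gap}.

Along the flow put $\rho=\norm{\theta}$ and $E=1-\rho'\ge0$. We use the logarithmic clock $s(t)=\int_0^td\tau/\rho(\tau)$, which tends to infinity because $\rho(t)\le\rho(0)+t$. Lemma~\ref{lem:basic} in the appendix shows that $G\ge0$ and
\begin{equation}\label{eq:progress}
\frac{d\log\Gamma}{ds}=G+E .
\end{equation}
So $\Gamma$ increases to a limit $\Gamma_\infty>0$. Define $t_k$ by $s(t_k)=k$, and let
\[
\delta_k=\log\Gamma(\theta(t_{k+1}))-\log\Gamma(\theta(t_k)).
\]
Monotonicity gives $\sum_k\delta_k<\infty$. This is too weak to control the direction, which can move by about $\sqrt{\delta_k}$ during the $k$th interval even in the Euclidean case.

\begin{theorem}\label{thm:sqrt}
Under (A1)--(A3), every steepest flow satisfies $\sum_k\sqrt{\delta_k}<\infty$.
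\end{theorem}

The key is a Kurdyka--\L{}ojasiewicz inequality for the square root of the gap. It requires no smoothness of the network and no curvature of the norm. We prove it in Appendix~\ref{app:gap}.

\begin{lemma}[Gap inequality]\label{lem:gap}
Suppose that $Z_r=\{\theta:\cL(\theta)<1,\ \norm{\theta}\ge1,\ \Gamma(\theta)=\Gamma_\infty e^{-r}\}$ is nonempty for all small $r>0$, and let $\nu(r)=\inf_{Z_r}G$. Then $\nu(r)>0$ for small $r>0$, and $\nu^{-1/2}$ is integrable near $0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Let $r_k=\log\Gamma_\infty-\log\Gamma(\theta(t_k))$, so that $r_k\downarrow0$ and $\delta_k=r_k-r_{k+1}$. If some $r_k$ vanishes, we are done. Otherwise the flow visits $Z_r$ for every small $r$, and Lemma~\ref{lem:gap} applies. Replace $\nu(r)$ by $\min(\nu(r),r)$. This keeps $\nu^{-1/2}$ integrable. The new $\nu$ is definable, positive and tends to $0$, so it is increasing near $0$. By \eqref{eq:progress}, $\delta_k\ge\nu(r_{k+1})$ for large $k$.

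If $r_{k+1}\ge r_k/2$, it follows that
\[
\sqrt{\delta_k}\le\frac{r_k-r_{k+1}}{\sqrt{\nu(r_{k+1})}}\le\int_{r_{k+1}}^{r_k}\frac{dr}{\sqrt{\nu(r/2)}},
\]
and these terms have a finite sum. For the other indices use $\sqrt{\delta_k}\le\sqrt{r_k}$. Along them $r_k$ decreases geometrically.
\end{proof}

\subsection{Curved Norms: Convergence to a Single KKT Direction}

\begin{definition}[Curved norm]\label{def:curved}
A norm is \emph{curved} if there are a constant $C$ and a continuous injective map $H$ from its unit sphere into a Euclidean space such that
\[
\norm{H(u)-H(v)}_2^2\le C\,(1-\ip{n}{v})\qquad\text{for all unit vectors $u,v$ and all }n\in\partial\norm{u}.
\]
\end{definition}

The freedom to choose $H$ lets the definition cover spheres whose curvature vanishes at some points and is infinite at others.

\begin{proposition}\label{prop:examples}
The following norms are curved.
\begin{enumerate}[label=(\alph*)]
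\item Every $2$-uniformly convex norm, that is, one with $\norm{\frac{u+v}2}\le1-c\norm{u-v}^2$ for some $c>0$ and all unit $u,v$.
\item Every strictly convex norm whose dual is $2$-uniformly convex.
\item Every norm $(\sum_j\norm{\theta_j}_{(j)}^p)^{1/p}$, where $1<p<\infty$ and the norms $\norm{\cdot}_{(j)}$ on the blocks $\theta_j$ are curved.
\end{enumerate}
In particular, all $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$ are curved.
\end{proposition}

The proof is in Appendix~\ref{app:curved}. We can now state our main convergence result.

\begin{theorem}\label{thm:curved}
Assume (A1)--(A3), and let the norm be curved. Then along every steepest flow, $\theta(t)/\norm{\theta(t)}$ converges to a KKT direction.
\end{theorem}

\begin{proof}
Let $t\in[t_k,t_{k+1}]$ and $n\in\partial\norm{u(t)}$. Since the flow has unit speed,
\[
\rho(t_k)+(t-t_k)-\int_{t_k}^tE\,d\tau=\rho(t)=\ip{n}{\theta(t)}\le\rho(t_k)\ip{n}{u(t_k)}+(t-t_k).
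\]
On this interval $\rho\le e\rho(t_k)$, because $d\log\rho/ds=\rho'\le1$. Using $d\tau=\rho\,ds$ and \eqref{eq:progress}, we obtain
\[
1-\ip{n}{u(t_k)}\le e\int_k^{k+1}E\,ds\le e\,\delta_k .
\]
Hence $\norm{H(u(t))-H(u(t_k))}_2\le\sqrt{Ce\,\delta_k}$. By Theorem~\ref{thm:sqrt}, $H(u(t))$ converges. The sphere is compact, so $H$ is a homeomorphism onto its closed image, and $u(t)$ converges. The limit is a KKT direction by Theorem~\ref{thm:source}.
\end{proof}

\begin{corollary}\label{cor:lp}
Let $1\le p\le\infty$. Consider the $\ell_p$ norm in dimension at least two, or the Schatten-$p$ norm on matrices with at least two rows and two columns. All steepest flows of all problems satisfying (A1)--(A3) converge in direction if and only if $1<p<\infty$.
\end{corollary}

\begin{proof}
It remains to treat $p\in\{1,\infty\}$. The sphere then contains a segment, so there are distinct unit vectors $v_1,v_2$ and a vector $x$ with $\norm{x}_\star=\ip{x}{v_1}=\ip{x}{v_2}=1$. Take $m=1$ and $q_1(\theta)=\ip{x}{\theta}$. Start at $v_1$, and alternate between the velocities $v_1$ and $v_2$ on intervals of lengths $1!,2!,3!,\dots$. This curve solves \eqref{eq:unit}, and both $v_1$ and $v_2$ are limit points of its direction.
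\end{proof}

For $p=2$ we recover the directional convergence theorem of \cite{JiTe} for the exponential loss.

\subsection{Polyhedral Norms: The Flow Settles on a Face}

The example in Corollary~\ref{cor:lp} exploits a permanent tie between two directions. We show that when the unit ball is a polytope, ties are the only obstruction.

\begin{definition}[Tie]
The flow has a \emph{tie in a set $X$} at time $t$ if there are infinitely many $C^1$ solutions of \eqref{eq:unit}, each defined on some interval $[t,t+\epsilon)$, that leave $\theta(t)$ with distinct velocities, stay in $X$, and have the same loss as $\theta$ at every time.
\end{definition}

A vanishing partial derivative in sign flow is not by itself a tie in this sense. The flow may slide along a surface on which that derivative vanishes and still have a unique continuation.

\begin{theorem}\label{thm:poly}
Assume (A1)--(A3), and let the unit ball be a polytope. For every steepest flow there are a time $T$ and a polytope $P$, spanned by vertices of one proper face of the ball, with the following properties.
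\begin{enumerate}[label=(\roman*)]
\item For almost every $t\ge T$ we have $\theta'(t)\in P$. For every $t\ge T$, some nonzero $g\in-\partial\cL(\theta(t))$ satisfies $\ip{g}{v}=\norm{g}_\star$ for all $v\in P$. Consequently, for every $t>T$, $\theta(t)$ is a KKT point of
\[
\min_\vartheta\ \cL(\vartheta)\quad\text{subject to}\quad\norm{\vartheta-\theta(T)}\le t-T .
\]
\item The margin satisfies $\gamma(\theta(t))=\Gamma_\infty^L+O(1/\norm{\theta(t)})$.
\item Let $X$ be any definable set that contains $\theta(t)$ for all large $t$. Either the flow has ties in $X$ at arbitrarily large times, or $t\mapsto\theta(t)$ is definable on a half-line. In the second case, $u$ has finite length and converges to a KKT direction.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:poly}. Its main step shows that the loss, as a function of arc length, is eventually definable. We note three points about the statement.
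\begin{itemize}
\item Parts (i) and (ii) hold however ties are broken. In \cite{TGKV}, approximate stationarity at finite times is obtained for norms with a smooth square, which excludes $\ell_1$ and $\ell_\infty$. Part (i) gives an exact finite-time characterization for these norms.
\item The rate in (ii) has no problem-dependent exponent, and it is sharp. For the $\ell_\infty$ norm and $q_1(\theta)=\theta_1+\theta_2$, the flow $\theta(t)=(t+1,t)$ has margin $2-1/\norm{\theta(t)}_\infty$.
\item With $X=\R^d$, part (iii) says that the direction converges whenever the flow has a unique continuation at all late times. A smaller $X$ removes ties that the trajectory does not use. For example, if the weights of a dead neuron stay fixed, as they do under the convention $\operatorname{sign}(0)=0$, we may fix them in $X$.
\end{itemize}

\begin{remark}
The proofs of (i) and (iii) use homogeneity only to identify the limit as a KKT direction. Their other conclusions hold for every locally Lipschitz definable loss and every steepest flow of infinite length. This covers networks with biases and skip connections, and the logistic and cross-entropy losses.
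\end{remark}

\subsection{The Spectral Norm: The Direction Can Cycle}

The spectral ball has both flat faces and curved parts. One might expect the two preceding theorems to combine into convergence in the absence of ties. This is false.

\begin{theorem}\label{thm:spectral}
Equip $\R^{2\times2}$ with the spectral norm, let $m=1$, and let
\[
q_1(W)=\frac13W_{11}^3-\frac{\alpha}{4}W_{11}\bigl(W_{12}^2+W_{21}^2\bigr)+\frac{\alpha^2}{6}W_{12}W_{21}W_{22}.
\]
For every sufficiently small $\alpha>0$, there are $x_*\in(0,1)$ and a nonempty open set of initial matrices from which steepest flow is unique, satisfies (A1)--(A3), and has
\[
\{\operatorname{diag}(1,x):|x|\le x_*\}
\]
as the set of limit points of its direction.
\end{theorem}

The proof is in Appendix~\ref{app:spectral}. The normalized off-diagonal entries tend to zero, but their ratio keeps oscillating. This ratio governs the sign of the determinant of the gradient, and that sign drives $W_{22}$ at nearly full speed.

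The cycle can affect predictions. Take the model $f(x;W)=x^{(1)}q_1(W)+x^{(2)}W_{11}^2W_{22}$ and train it on the input $(1,0)$ with label $1$. Its predicted label at $(0,1)$ changes infinitely often. Thus directional convergence, which \cite{GV1} assumes for Muon, does not follow from smoothness and definability even when there is no momentum.

\section{Conclusion}

Steepest flow approaches the set of KKT directions in every geometry, but whether it selects one of them depends on the norm. It does so for curved norms, it does so up to exact ties for polyhedral norms, and it can fail to do so for the spectral norm.

Several questions remain. (a) Does Theorem~\ref{thm:curved} hold for every strictly convex definable norm? (b) Our cycling model is a polynomial built for the purpose. Can a standard ReLU architecture cycle under spectral flow? (c) Our results concern flows without momentum. Which of them survive momentum and finite step sizes?

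\appendix

\section{Proof Details}

\subsection{Definable Sets and Steepest Flow}

We use the following standard facts \cite{vdD}.
\begin{itemize}
\item \emph{Monotonicity.} Near an endpoint of an interval, a definable function of one variable is $C^2$ and is either constant or has a nonvanishing derivative. In particular, it has a limit in $[-\infty,\infty]$.
\item \emph{Cell decomposition.} A definable set splits into finitely many $C^1$ cells, on each of which finitely many given definable functions are $C^1$ and have constant sign. Cells are $C^1$ submanifolds. In the plane, the cells lying over a half-line are graphs of definable functions and the open bands that they bound.
\item \emph{Choice.} A definable family of nonempty sets has a definable selection.
\item \emph{Curve selection.} A point in the closure of a definable set is the limit of a definable curve in that set. We also apply this in $[-\infty,\infty]^N$, which we identify with a cube, and metrize, by $x\mapsto x/(1+|x|)$ in each coordinate.
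\end{itemize}
If $\Phi$ is definable and locally Lipschitz, then $\partial\Phi$ is locally bounded and has a closed definable graph. Hence
\[
\mu_\Phi(\theta)=\min\{\norm{g}_\star:g\in\partial\Phi(\theta)\}
\]
is definable and lower semicontinuous. We also need two further results.

\begin{theorem}[Chain rule {\cite[Theorem 5.8]{DDKL}}]\label{thm:chain}
Let $\Phi$ be definable and locally Lipschitz, and let $c$ be a locally absolutely continuous curve. For almost every $t$, we have $(\Phi\circ c)'(t)=\ip{g}{c'(t)}$ for all $g\in\partial\Phi(c(t))$.
\end{theorem}

The second is the theorem that all types over $\R$ are definable. We state it in the form that we use.

\begin{theorem}[Marker--Steinhorn \cite{MS}]\label{thm:MS}
Let $z:[0,\infty)\to\R^2$ be any map such that each definable subset of $\R^2$ contains $z(t)$ either for all large $t$ or for no large $t$. Then, for every definable $X\subseteq\R^k\times\R^2$, the set $\{a:(a,z(t))\in X\text{ for all large }t\}$ is definable.
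\end{theorem}

The next lemma collects computations that appear, in slightly different forms, in \cite{LyLi,JiTe,TGKV}.

\begin{lemma}\label{lem:basic}
If $\cL(\theta)<1$ and $g\in\partial R(\theta)$, then
\begin{equation}\label{eq:euler}
0\le\frac{\ip{g}{\theta}}{R(\theta)}-1\le\frac{\log m}{R(\theta)^L}.
\end{equation}
In particular, $G\ge0$. Along the flow, almost everywhere, $(F\circ\theta)'=\mu_F(\theta)$ and $(R\circ\theta)'=\mu_R(\theta)$, and \eqref{eq:progress} holds.
\end{lemma}

\begin{proof}
Let $\pi_i=e^{-q_i}/\cL$. Then $g=\frac1LR^{1-L}\sum_i\pi_ih_i$ for some $h_i\in\partial q_i(\theta)$. Euler's identity gives $\ip{h_i}{\theta}=Lq_i$; it holds at points of differentiability and passes to limits and convex combinations. Since $q_i=R^L-\log\pi_i$,
\[
\ip{g}{\theta}=R^{1-L}\Bigl(R^L-\sum_i\pi_i\log\pi_i\Bigr).
\]
The entropy of $\pi$ lies in $[0,\log m]$, which proves \eqref{eq:euler}. Then $\norm{g}_\star\norm{\theta}\ge R$, so $G\ge0$.

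Now let $g$ be as in \eqref{eq:unit}. By the chain rule, every $h\in\partial F(\theta)$ satisfies $\norm{g}_\star=(F\circ\theta)'=\ip{h}{\theta'}\le\norm{h}_\star$. So $(F\circ\theta)'=\mu_F(\theta)$. The same holds for $R$, because $\partial R$ is a positive multiple of $\partial F$. Finally, $d\log\Gamma/ds=\rho\mu_R/R-\rho'=G+E$.
\end{proof}

\subsection{The Gap Inequality}\label{app:gap}

The first lemma says that a functional which almost supports the ball at a point of a definable curve almost annihilates the tangent. The letter $C$ denotes constants that may depend on the curve and change from line to line.

\begin{lemma}\label{lem:tangent}
Let $u(r)$, $r>0$, be a definable curve on the unit sphere. There is a function $k\ge0$, integrable near $0$, such that for all small $r$, all $\epsilon\ge0$ and all $n$,
\[
\norm{n}_\star=1\ \text{ and }\ \ip{n}{u(r)}\ge1-\epsilon\quad\Longrightarrow\quad|\ip{n}{u'(r)}|\le k(r)\sqrt\epsilon .
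\]
\end{lemma}

\begin{proof}
We may assume that $u$ is not constant near $0$. Let $\bar u=\lim_{r\to0}u(r)$ and $\sigma(r)=\norm{u(r)-\bar u}$. Near $0$ we have $\sigma'>0$, so $u=w\circ\sigma$ for a definable $C^2$ curve $w$ with $\norm{w(\sigma)-\bar u}=\sigma$. Each coordinate of $w'$ has a limit at $0$, and this limit is finite by the mean value theorem. Each coordinate of $\sigma w''(\sigma)$ also has a limit. That limit is zero, since otherwise $w'$ would be unbounded. Thus $\norm{w'}\le C$ and $\norm{w''(\sigma)}\le C/\sigma$ near $0$.

For $|h|\le\sigma/2$, Taylor's formula gives
\[
1\ge\ip{n}{w(\sigma+h)}\ge1-\epsilon+h\ip{n}{w'(\sigma)}-Ch^2/\sigma .
\]
If $0<\epsilon\le\sigma$, take $h=\pm\frac12\sqrt{\epsilon\sigma}$ to get $|\ip{n}{w'(\sigma)}|\le C\sqrt{\epsilon/\sigma}$. The case $\epsilon=0$ follows by letting $\epsilon\downarrow0$. If $\epsilon>\sigma$, the same bound follows from $\norm{w'}\le C$. So we can take $k=C\sigma^{-1/2}\sigma'$.
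\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
We claim that $G(c(r))^{-1/2}$ is finite and integrable near $0$ for every definable curve $c(r)\in Z_r$. By monotonicity, either $G(c(r))>1$ for all small $r$, and the claim is clear, or $G(c(r))\le1$ for all small $r$. Assume the latter.

Write $c=\rho u$ with $\norm{u}=1$. Let $g(r)\in\partial R(c(r))$ have minimal dual norm, and put
\[
n=\frac{g}{\norm{g}_\star},\qquad A=\frac{\ip{g}{c}}{R(c)}-1 .
\]
Since $\norm{g}_\star=(1+G)\Gamma$, the chain rule gives, for almost every small $r$,
\begin{equation}\label{eq:split}
-1=\frac{d}{dr}\log\Gamma(c)=\frac{\ip{g}{\rho'u+\rho u'}}{R(c)}-\frac{\rho'}{\rho}=A\,\frac{\rho'}{\rho}+(1+G)\ip{n}{u'}.
\end{equation}
We also have $\ip{n}{u}=(1+A)/(1+G)$. As $A\ge0$ and $\ip{n}{u}\le1$, this yields $A\le G$ and $\ip{n}{u}\ge1-G$.

By \eqref{eq:euler}, $A\le C\rho^{-L}$, because $R(c)=\Gamma_\infty e^{-r}\rho$. The geometric mean of the two bounds on $A$ is $A\le C\sqrt G\,\rho^{-L/2}$. Inserting this and Lemma~\ref{lem:tangent} in \eqref{eq:split}, we get
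\[
1\le\sqrt{G(c(r))}\,\bigl(C\rho^{-L/2-1}|\rho'|+2k(r)\bigr).
\]
The bracket is integrable near $0$, since $\rho$ is monotone there and $\rho\ge1$. This proves the claim.

The function $\nu$ is definable, so near $0$ it is either identically zero or positive. In the first case, definable choice gives a curve with $G(c(r))\le r^2$, contradicting the claim. In the second case, choose a curve with $G(c(r))\le2\nu(r)$. The claim shows that $\nu^{-1/2}$ is integrable.
\end{proof}

\subsection{Examples of Curved Norms}\label{app:curved}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(a) For $n\in\partial\norm{u}$ we have $\frac12(1+\ip{n}{v})\le\norm{\frac{u+v}2}\le1-c\norm{u-v}^2$. So $H(u)=u$ works.

(b) The dual norm is strictly convex, so $\norm{\cdot}$ is continuously differentiable away from $0$. Let $H$ be its gradient. Strict convexity of $\norm{\cdot}$ makes $H$ injective on the sphere. Since $v\in\partial\norm{H(v)}_\star$, the inequality in (a), applied to the dual norm, gives $2c\norm{H(u)-H(v)}_\star^2\le1-\ip{H(u)}{v}$.

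(c) Write the blocks of $u$ and $v$ as $a_j\hat u_j$ and $b_j\hat v_j$, with $a_j,b_j\ge0$ and unit vectors $\hat u_j,\hat v_j$. By the equality case of H\"older's inequality, each $n\in\partial\norm{u}$ has blocks $a_j^{p-1}\hat n_j$ with $\hat n_j\in\partial\norm{\hat u_j}_{(j)}$. As $\sum_ja_j^p=\sum_jb_j^p=1$,
\[
1-\ip{n}{v}=\sum_j\Bigl[\tfrac1pb_j^p+\bigl(1-\tfrac1p\bigr)a_j^p-a_j^{p-1}b_j\Bigr]+\sum_ja_j^{p-1}b_j\bigl(1-\ip{\hat n_j}{\hat v_j}\bigr).
\]
The first bracket is at least $c(a_j^{p/2}-b_j^{p/2})^2$. Indeed, both expressions are $p$-homogeneous, and on the segment $a_j+b_j=1$ both vanish only at the midpoint, to exactly second order. The $j$th term of the second sum is at least $c\min(a_j,b_j)^p\norm{H_j(\hat u_j)-H_j(\hat v_j)}_2^2$, where $H_j$ is the map for the $j$th block. Define
\[
H(u)=\bigl(a_j^{p/2},\ a_j^{p/2}H_j(\hat u_j)\bigr)_j .
\]
This map is continuous and injective. It satisfies Definition~\ref{def:curved}, because $H_j$ is bounded and therefore
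\[
\norm{a_j^{p/2}H_j(\hat u_j)-b_j^{p/2}H_j(\hat v_j)}_2\le C|a_j^{p/2}-b_j^{p/2}|+\min(a_j,b_j)^{p/2}\norm{H_j(\hat u_j)-H_j(\hat v_j)}_2 .
\]

Finally, the $\ell_p$ and Schatten-$p$ norms are uniformly convex for $1<p<\infty$, and $2$-uniformly convex for $1<p\le2$ \cite{BCL}. So (a) covers $p\le2$ and (b) covers $p\ge2$.
\end{proof}

\subsection{Polyhedral Norms}\label{app:poly}

\paragraph{Monotone coordinates.} Write $\theta'(t)$ as a convex combination of the vertices of the unit ball, with measurable weights. Discard the vertices whose weight vanishes almost everywhere on some half-line, and move the origin of time past their last use. Call the remaining vertices $v_1,\dots,v_N$, and let $P$ be their convex hull. Let $\lambda_j(t)$ be the integral of the weight of $v_j$ over $[0,t]$. With the notation
\[
\Theta(\lambda)=\theta(0)+\sum_j\lambda_jv_j,\qquad|\lambda|=\sum_j\lambda_j\qquad(\lambda\in\R^N),
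\]
we have $\theta(t)=\Theta(\lambda(t))$ and $|\lambda(t)|=t$. The curve $\lambda(t)$ tends to a limit $\lambda^\infty\in(0,\infty]^N$, and $\lambda(t)<\lambda^\infty$ for all $t$. Inequalities between vectors are meant in every coordinate.

We abbreviate $F(\Theta(\lambda))$ to $F(\lambda)$, and $\mu_F(\Theta(\lambda))$ to $\mu(\lambda)$. The labels play no further role, so we write $y(t)=F(\lambda(t))$. By Lemma~\ref{lem:basic}, $y'=\mu(\lambda)>0$ almost everywhere.

Fix a definable selection $g(\lambda)\in\partial F(\Theta(\lambda))$ of minimal dual norm, and put
\[
\omega_j(\lambda)=\mu(\lambda)-\ip{g(\lambda)}{v_j}\ge0 .
\]
Let $c$ be a definable map from an open subset of $\R$ or $\R^2$ to $\R^N$. Outside a definable set with empty interior,
\begin{equation}\label{eq:form}
d(F\circ c)=\mu(c)\,d|c|-\sum_j\omega_j(c)\,dc_j .
\end{equation}
To see this, restrict to open cells on which $c$ and $F\circ c$ are $C^1$, and apply Theorem~\ref{thm:chain} along coordinate lines. By Fubini's theorem, the definable set where \eqref{eq:form} fails has measure zero.

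Say that a set $B\subseteq\R^N$ \emph{accumulates at $a$ from below} if $a$ lies in the closure of $B\cap\{\lambda<a\}$ in $[-\infty,\infty]^N$. Accumulation from above is defined symmetrically.

\begin{lemma}\label{lem:curve}
Suppose that a definable set $B$ accumulates at $a$ from below, or from above. Then $B$ contains a definable $C^1$ curve $c$, parametrized by $t=|c|$, that tends to $a$ from that side and has $c_j'>0$ for all $j$. Along it, $(F\circ c)'\le\mu(c)$, with equality only where $\omega(c)=0$.
\end{lemma}

\begin{proof}
Select a definable curve in $B\cap\{\lambda<a\}$ that tends to $a$. Each coordinate tends to its limit from strictly below, so near the end it increases with positive derivative. Reparametrize by $|c|$, shorten the curve, and apply \eqref{eq:form}. The other side is the same.
\end{proof}

We first show that the loss cannot oscillate around a definable function.

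\begin{lemma}\label{lem:nonosc}
For every definable function $Y$ on a half-line, the sign of $y(t)-Y(t)$, in $\{-,0,+\}$, is eventually constant.
\end{lemma}

\begin{proof}
Restrict to an open half-line on which $Y$ is $C^1$. Put $D(\lambda)=F(\lambda)-Y(|\lambda|)$ and
\[
B_\pm=\{\lambda:\pm D(\lambda)>0,\ \mu(\lambda)<Y'(|\lambda|)\}.
\]
If the lemma fails, there are arbitrarily late bounded intervals on which $y-Y$ is nonzero inside and zero at both ends. If $y-Y$ is negative inside, then $\mu(\lambda)=y'<Y'$ at times arbitrarily close to the left end. So at the left end $\lambda$ lies in $\overline{B_-}$. If it is positive inside, then at the right end $\lambda$ lies in $\overline{B_+}$ for the same reason.

Hence, for $B=B_-$ or $B=B_+$, the set $\overline B\cap\{D=0\}$ accumulates at $\lambda^\infty$ from below. By Lemma~\ref{lem:curve}, it contains a curve whose coordinates all increase strictly. Let $a\in\R^N$ be an interior point of this curve. Earlier points of the curve lie in the open set $\{\lambda<a\}$, and later ones in the open set $\{\lambda>a\}$. So $B$ itself accumulates at $a$ from both sides. Note that $D(a)=0$.

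If $B=B_-$, take a curve $c$ in $B$ tending to $a$ from below, as in Lemma~\ref{lem:curve}. If $B=B_+$, take one tending to $a$ from above. In the first case $D\circ c$ is negative and tends to $0$ at the right end of its domain. In the second it is positive and tends to $0$ at the left end. Both are impossible, since $(D\circ c)'\le\mu(c)-Y'<0$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:definable}
The function $y$ is definable on some half-line.
\end{lemma}

\begin{proof}
Suppose not, and let $z(t)=(t,y(t))$. By Lemma~\ref{lem:nonosc}, $y$ eventually lies strictly above or strictly below any given definable function. Cell decomposition of the plane then gives:
\begin{itemize}
\item[$(*)$] Each definable subset of $\R^2$ either contains $z(t)$ for no large $t$, or contains an open cell in which $z(t)$ lies for all large $t$.
\end{itemize}
In particular, a definable function that is defined along the tail of $z$ has a limit along $z$ in $[-\infty,\infty]$.

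\emph{Step 1: a comparison map.} We construct $\ell\in(-\infty,\infty]^N$ and a definable map $c(t,y)\in\R^N$, defined at $z(t)$ for large $t$, such that
\begin{gather}
|c(t,y)|=t,\qquad F(c(t,y))=y,\qquad c(t,y)\le\ell,\label{eq:c1}\\
c(z(t))\to\ell,\qquad\mu(c(z(t)))\le\mu(\lambda(t))\ \text{ for large }t.\label{eq:c2}
\end{gather}
For $b\ge1$, let $\beta_j(b)=b$ if $\lambda_j^\infty=\infty$, and $\beta_j(b)=\lambda_j^\infty-1/b$ otherwise. The set
\[
K_b(t,y)=\{\lambda\in\R^N:\beta(b)\le\lambda\le\lambda^\infty,\ |\lambda|=t,\ F(\lambda)=y\}
\]
is compact and shrinks as $b$ grows. Where it is nonempty, let $c^b(t,y)$ minimize $\mu$ on it, chosen definably in $(b,t,y)$. For each $b$, we have $\lambda(t)\in K_b(z(t))$ for all large $t$. Hence the limit $\ell(b)=\lim_{t\to\infty}c^b(z(t))$ exists, and $\beta(b)\le\ell(b)\le\lambda^\infty$.

By $(*)$ and Theorem~\ref{thm:MS}, the sets $\{(b,a):c_j^b(z(t))<a\text{ for all large }t\}$ are definable. So each $\ell_j(b)$ is a definable function of $b$, and it tends to $\lambda_j^\infty$. By monotonicity, we can fix $b_0\ge2$ such that, on $[b_0-1,\infty)$, each $\ell_j$ is either identically $\lambda_j^\infty$, or finite, continuous and strictly increasing. Put $\ell=\ell(b_0)$ and
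\[
S(t,y)=\{c^b(t,y):b_0-1\le b\le b_0,\ c^b(t,y)\le\ell\}.
\]
Fix $b\in[b_0-1,b_0)$. In each coordinate, either $\ell_j=\lambda_j^\infty$ or $\ell_j(b)<\ell_j$. So $c^b(z(t))\in S(z(t))$ for large $t$. Since $\ell(b)\to\ell$ as $b\uparrow b_0$, the distance from $\ell$ to $S(z(t))$ in $[-\infty,\infty]^N$ tends to zero.

Choose $c(t,y)\in S(t,y)$ definably, at distance at most $\operatorname{dist}(\ell,S(t,y))+1/t$ from $\ell$. This gives \eqref{eq:c1} and the limit in \eqref{eq:c2}. The inequality in \eqref{eq:c2} holds because, for large $t$, we have $\lambda(t)\in K_{b_0}(z(t))\subseteq K_b(z(t))$ for all $b\le b_0$.

\emph{Step 2: one coordinate of $c$ cannot increase along $z$.} Put $\kappa=\mu\circ c$ and $A_j=\partial_tc_j+\kappa\,\partial_yc_j$, and write $\omega_j$ for $\omega_j\circ c$. By $(*)$, the tail of $z$ lies in an open cell $O$ on which $c$ is $C^1$, Equation~\eqref{eq:form} holds, and all of $\omega_j$, $\partial_yc_j$, $A_j$ have constant signs. On $O$, Equation~\eqref{eq:form} reads $dy=\kappa\,dt-\sum_j\omega_j\,dc_j$. Therefore
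\begin{equation}\label{eq:three}
\sum_j\omega_j\,\partial_tc_j=\kappa,\qquad\sum_j\omega_j\,\partial_yc_j=-1,\qquad\sum_j\omega_jA_j=0 .
\end{equation}
Curve selection in the graph of $c$ gives a definable curve $(t,Y(t))$ in $O$, for large $t$, along which $c\to\ell$. Since $c\le\ell$, every coordinate of $c$ is eventually non-decreasing along this curve:
\[
B_j:=\partial_tc_j+Y'\,\partial_yc_j\ge0 .
\]
By \eqref{eq:three}, $\kappa-Y'=\sum_j\omega_jB_j\ge0$ on the curve. If $\partial_yc_j\ge0$, then $A_j=B_j+(\kappa-Y')\partial_yc_j\ge0$ on the curve, and hence on all of $O$.

Let $I=\{j:\omega_j>0,\ \partial_yc_j<0\}$. This set is nonempty by the second identity in \eqref{eq:three}. We have shown that $\omega_jA_j\ge0$ for $j\notin I$. By the third identity, some $i\in I$ has $A_i\le0$ on $O$. By \eqref{eq:c2}, $y'\ge\kappa(z(t))$ for almost every large $t$, so
\[
\frac{d}{dt}c_i(z(t))=A_i+(y'-\kappa)\,\partial_yc_i\le0 .
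\]
Thus the locally Lipschitz function $c_i(z(t))$ is eventually non-increasing. It is also at most $\ell_i$ and tends to $\ell_i$, so it eventually equals $\ell_i$. But $O\cap\{c_i=\ell_i\}$ has empty interior, because $\partial_yc_i<0$. This contradicts $(*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
By Lemma~\ref{lem:definable}, $y$ agrees for large $t$ with a definable $C^1$ function $Y$. As $y$ is strictly increasing, $Y'>0$ eventually.

(i) By Lemma~\ref{lem:curve}, the definable set
\[
\{\lambda:F(\lambda)=Y(|\lambda|),\ \mu(\lambda)=Y'(|\lambda|),\ \omega(\lambda)\ne0\}
\]
cannot accumulate at $\lambda^\infty$ from below. The point $\lambda(t)$ satisfies the first two conditions for almost every large $t$. So there is $T$ such that $\omega(\lambda(t))=0$ for almost every $t\ge T$. At those times, some $g\in\partial F(\theta(t))$ satisfies
\begin{equation}\label{eq:face}
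\ip{g}{v_j}=\norm{g}_\star=Y'(t)>0\qquad\text{for all }j .
\end{equation}
Since $\partial F$ is locally bounded with closed graph, such a $g$ exists for every $t\ge T$. In particular, $P$ lies in a proper face of the ball. Now $\theta(t)-\theta(T)\in(t-T)P$. This vector therefore has norm $t-T$, and $g/\norm{g}_\star$ is a subgradient of the norm at it. These are the KKT conditions in (i).

(ii) By (i), $\rho(t)=t+O(1)$. Rescale the vector $g$ in \eqref{eq:face} so that it lies in $\partial R(\theta(t))$. For almost every $t\ge T$, the chain rule gives $(R\circ\theta)'=\norm{g}_\star$, and so
\[
\ip{g}{\theta(t)}=(t-T)\norm{g}_\star+\ip{g}{\theta(T)}=(R\circ\theta)'\cdot(t+O(1)).
\]
Compare this with \eqref{eq:euler}. Since $R(\theta(t))\ge\Gamma(\theta(0))\rho(t)$ and $L\ge1$, we find
\[
\frac{d}{dt}\log R(\theta(t))=\frac{1+O(t^{-L})}{t+O(1)}=\frac1t+O(t^{-2}).
\]
So $R(\theta(t))/t$ converges with error $O(1/t)$. Hence $\Gamma(\theta(t))=\Gamma_\infty+O(1/t)$, and \eqref{eq:softhard} gives the claim.

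(iii) Fix $n$ with $\ip{n}{v_j}=1$ for all $j$, and put $\tau(\vartheta)=\ip{n}{\vartheta-\theta(0)}$, so that $\tau(\Theta(\lambda))=|\lambda|$. Let $V$ be the linear span of the $v_j$. The cone $\Lambda=\{\sum_ja_jv_j:\text{all }a_j>0\}$ is open in $V$.

Let $\mathcal C$ be the set of $\vartheta\in X\cap(\theta(0)+V)$ such that $F(\vartheta)=Y(\tau(\vartheta))$ and some nonzero $g\in\partial F(\vartheta)$ has $\ip{g}{v_j}=\norm{g}_\star$ for all $j$. This set is definable and contains the tail of the flow. Any $C^1$ curve in $\mathcal C$ with velocity in $P$ solves \eqref{eq:unit}, and its loss is $-Y(\tau)$.

Split $\mathcal C$ into finitely many $C^1$ cells. For each cell $M$, consider the definable set of $\lambda$ such that $\Theta(\lambda)\in M$ and the tangent space of $M$ at $\Theta(\lambda)$ misses $\Lambda$. It cannot accumulate at $\lambda^\infty$ from below, since the image of the curve in Lemma~\ref{lem:curve} would have velocity in $\Lambda$. So for all large $t$, the tangent space at $\theta(t)$ of the cell $M$ containing $\theta(t)$ meets $\Lambda$.

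Suppose that $\dim M\ge2$ at such a time. The tangent space then contains infinitely many $w\in\Lambda$ with $\ip{n}{w}=1$. Each is the initial velocity of a $C^1$ curve in $M$ parametrized by $\tau$. For a short time its velocity stays in $\Lambda\cap\{\ip{n}{\cdot}=1\}\subseteq P$. So the flow has a tie in $X$ at time $t$.

If there are no late ties, the tail of the flow therefore lies in a definable set of dimension at most one. For large $\tau$, such a set is a finite union of disjoint continuous definable curves parametrized by $\tau$. By connectedness, $\theta$ follows one of them. Then $u$ is eventually a bounded definable curve. Its coordinates are eventually monotone, so it has finite length and converges. Theorem~\ref{thm:source} identifies the limit.
\end{proof}

\subsection{The Spectral Norm}\label{app:spectral}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
\emph{Step 1: two modes.} Use the linear coordinates
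\[
W=\begin{pmatrix}r_1+r_2&w_2-w_1\\ w_2+w_1&r_1-r_2\end{pmatrix},\qquad z_k=r_k+iw_k .
\]
The matrix $W$ acts on $\mathbb C$ by $\zeta\mapsto z_1\zeta+z_2\bar\zeta$, so its spectral norm is $|z_1|+|z_2|$. Let $g_k$ be the gradient of $q_1$ with respect to $(r_k,w_k)$. Suppose both are nonzero. If $|g_1|>|g_2|$, Equation~\eqref{eq:unit} forces $z_1'=g_1/|g_1|$ and $z_2'=0$. We call this \emph{mode 1}. If $|g_2|>|g_1|$, we get the symmetric \emph{mode 2}. If $|g_1|=|g_2|$, the admissible velocities are the convex combinations of these two.

On the open set where $h:=r_1+r_2$, $w_1$ and $w_2$ are positive, use the coordinates $h$ and
\[
x=\frac{r_1-r_2}{h},\qquad\xi=\log\frac{w_2^2}{w_1^2},\qquad\varepsilon=\frac{w_1^2+w_2^2}{h^2}.
\]
Put $\beta=\alpha^2/3$, $a(x)=\alpha+\beta x$ and $\eta=(w_1^2-w_2^2)/h^2$. Then
\[
q_1=\frac{h^3}3-\frac\alpha2h(w_1^2+w_2^2)-\frac\beta2(r_1-r_2)(w_1^2-w_2^2),
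\]
and therefore
\[
g_1=h^2\Bigl(1-\frac{\alpha\varepsilon}2-\frac{\beta\eta}2,\ -a(x)\frac{w_1}h\Bigr),\qquad
g_2=h^2\Bigl(1-\frac{\alpha\varepsilon}2+\frac{\beta\eta}2,\ -a(-x)\frac{w_2}h\Bigr).
\]
It follows that
\[
|g_1|^2-|g_2|^2=h^2\bigl[Q(x,\varepsilon)w_1^2-Q(-x,\varepsilon)w_2^2\bigr],\qquad Q(x,\varepsilon)=a(x)^2-2\beta+\alpha\beta\varepsilon .
\]
For small $\alpha$, the function $Q(x,0)=\frac{\alpha^2}3(1+2\alpha x+\frac13\alpha^2x^2)$ is positive on $[-1,1]$. So for $|x|<1$ and small $\varepsilon$, mode 1 applies below the surface
\[
\Sigma=\{\xi=\Xi(x,\varepsilon)\},\qquad\Xi(x,\varepsilon)=\log\frac{Q(x,\varepsilon)}{Q(-x,\varepsilon)},
\]
and mode 2 applies above it. The symmetry $S(x,\xi,\varepsilon)=(-x,-\xi,\varepsilon)$, induced by swapping $z_1$ and $z_2$, preserves $\Sigma$ and exchanges the modes.

We have $w_1^2/h^2=\varepsilon/(1+e^\xi)$ and $w_2^2/h^2=\varepsilon/(1+e^{-\xi})$. So in mode 1, $r_1'$ and $hw_1'/w_1$ are functions of $(x,\xi,\varepsilon)$ that extend smoothly across $\varepsilon=0$, where they equal $1$ and $-a(x)$. In the clock $dt/h$, mode 1 is thus a smooth autonomous vector field:
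\begin{equation}\label{eq:mode}
\dot x=1-x+O(\varepsilon),\qquad\dot\xi=2a(x)+O(\varepsilon),\qquad\dot\varepsilon=-\varepsilon\Bigl(2+\frac{2a(x)}{1+e^\xi}+O(\varepsilon)\Bigr).
\end{equation}

\emph{Step 2: a periodic orbit in the plane $\varepsilon=0$.} Along mode 1 in this plane, $x$ increases and $\Xi(x,0)-\xi$ equals $\Psi(x)$ plus a constant, where
\[
\Psi(x)=\Xi(x,0)-\int_0^x\frac{2a(v)}{1-v}\,dv .
\]
As $\alpha\to0$, we have $\Psi/\alpha\to\Psi_0(x)=4x+2\log(1-x)$ in $C^2$ on compact subsets of $(-1,1)$. Here $\Psi_0''<0$. The function
\[
\Psi_0(x)-\Psi_0(-x)=8x-2\log\frac{1+x}{1-x}
\]
is strictly concave on $(0,1)$, vanishes at $0$ with slope $4$, and tends to $-\infty$ at $1$. So it has one zero in $(0,1)$, and its derivative there is negative. This zero persists for small $\alpha$. We obtain $x_*\in(0,1)$ such that $\Psi''<0$ on $[-x_*,x_*]$ and
\begin{equation}\label{eq:cycle}
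\Psi(x_*)=\Psi(-x_*),\qquad0<\Psi'(-x_*)<-\Psi'(x_*).
\end{equation}

Let $A=(-x_*,\Xi(-x_*,0),0)\in\Sigma$. By \eqref{eq:cycle} and concavity, the mode 1 orbit of $A$ leaves $\Sigma$ transversally, stays below it, and returns transversally at $x=x_*$. Since $\Xi$ is odd in $x$, the return point is $S(A)$. By symmetry, the mode 2 orbit of $S(A)$ runs above $\Sigma$ back to $A$. The two arcs form a periodic orbit.

Near $A$ both vector fields strictly decrease $\xi-\Xi$, and near $S(A)$ both strictly increase it. The same holds for their convex combinations. So near the periodic orbit, every solution crosses $\Sigma$ at isolated instants and follows a smooth vector field in between. Solutions there are unique.

\emph{Step 3: the orbit attracts.} Define a map $\Pi$ on a neighborhood of $A$ in $\Sigma$ by following mode 1 until it returns to $\Sigma$, and then applying $S$. By transversality, $\Pi$ is smooth. It fixes $A$ and preserves the line $\varepsilon=0$, so its Jacobian at $A$ is triangular in the coordinates $(x,\varepsilon)$.

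On $\varepsilon=0$, $\Pi$ sends $x$ to $-\tilde x$, where $\tilde x$ is the solution of $\Psi(\tilde x)=\Psi(x)$ near $x_*$. The first diagonal entry is therefore $-\Psi'(-x_*)/\Psi'(x_*)$, which lies in $(0,1)$ by \eqref{eq:cycle}. By \eqref{eq:mode}, the second is $\exp\bigl(-\int(2+2a(x)/(1+e^\xi))\bigr)$, with the integral taken along the mode 1 arc. It also lies in $(0,1)$. Hence $A$ is an attracting fixed point of $\Pi$, and of the full return map $\Pi^2$.

It follows that the periodic orbit attracts a neighborhood of itself. The part of this neighborhood with $\varepsilon>0$, together with any $h>0$, is a nonempty open set of matrices. Along the flows that start there, $\varepsilon$ stays positive and tends to $0$, and the limit points of $x$ fill $[-x_*,x_*]$. Also $h$ increases, so these flows have infinite arc length. If the neighborhood is small, then $q_1=h^3(\frac13+O(\varepsilon))\ge h^3/4$, so (A3) holds. The speed $e^{-q_1}\norm{\nabla q_1}_\star$ in \eqref{eq:flow} is positive and bounded along them, so in the original clock they exist for all time and traverse the whole path.

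Finally, $W/h-\operatorname{diag}(1,x)\to0$, and $\operatorname{diag}(1,x)$ has spectral norm $1$. So the limit points of $W/\norm{W}$ are exactly the matrices $\operatorname{diag}(1,x)$ with $|x|\le x_*$.
\end{proof}

\end{document}
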